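# The Worst-Case Error Exponent of Compressive-Projection Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—In compressive-projection principal component analysis (CPPCA), a sensor projects $N$-dimensional data onto $J$ random $K$-dimensional subspaces, and a decoder estimates principal eigenvectors from the projected covariances. We determine the smallest error that any decoder can guarantee for all eccentric covariances at once, after the subspaces have been drawn. We assume that $J\ge5$ is fixed, that $K/N\to\alpha\in(2/J,1/\sqrt J)$, and that the projected covariances are exact. With probability tending to one, the optimal error in the first eigenvector is $\varepsilon N^{-\beta+o(1)}$, where $\varepsilon\le1/5$ bounds the eccentricity ratio of the original CPPCA analysis. The exponent $\beta$ is explicit and rises from $0$ to $1/2$ across this range of $\alpha$. The lower bound comes from two covariances with identical projections, and a convex program attains it. The same exponent governs the recovery of a nearly low-rank covariance, for which equally many unstructured measurements give the exponent $1/2$.**

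***Index Terms*—Covariance sketching, fusion frames, lower bounds, principal component analysis (PCA), random projections.**

## I. Introduction

Fowler's CPPCA [1] moves the work of PCA from a sensor to a base station. The sensor divides its data into $J$ parts and projects each part onto its own random subspace. The decoder estimates the eigenvectors of the covariance $\Sigma$ from the $J$ projected covariances.

The analysis in [1] rests on a ratio $\delta/\delta_1$ that is small when the first eigenvalue dominates. For small $\delta/\delta_1$, the angle between the first Ritz vector and the projected first eigenvector is bounded by a quantity whose mean is about $4(N/K)\delta/\delta_1$. At a fixed compression ratio, this bound does not improve with the dimension. It also leaves open what a different decoder could achieve.

We study this question for a sensor whose projections are drawn once and built into the device. Such a sensor is universal only if its guarantee holds for all covariances simultaneously. As in [1], the number of subspaces is small and their dimension is a constant fraction of $N$.

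The paper makes two contributions, both for fixed $J\ge5$ and $K/N\to\alpha\in(2/J,1/\sqrt J)$. The first is a lower bound. We construct two covariances with $\delta/\delta_1\le\varepsilon$ whose projections coincide and whose first eigenvectors are at least $\varepsilon N^{-\beta-o(1)}$ apart, for an explicit $\beta<1/2$. The second is a decoder that attains the exponent $\beta$ from exact projected covariances.

The lower bound cannot be obtained by counting measurements. The sensor records a constant fraction of the degrees of freedom of $\Sigma$, and that many unstructured measurements give errors of order $N^{-1/2}$ in low-rank recovery [2]–[4]. Grouping the measurements into a few random subspaces costs a power of $N$, which we compute exactly.

Section II sets up the problem, Section III gives the limits, and Section IV gives the decoder. Section V discusses related work, Section VI evaluates the exponent, and Section VII concludes. The proofs are in the appendices.

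## II. Background

### A. CPPCA Measurements

Let $\mathcal P_1,\dots,\mathcal P_J$ be independent, uniformly distributed $K$-dimensional subspaces of $\mathbb R^N$. Let $P_j$ be an orthonormal $N\times K$ matrix, meaning $P_j^TP_j=I$, with range $\mathcal P_j$. A *decoder* is any function of the $P_j$ and the projected covariances

$$\widetilde\Sigma_j=P_j^T\Sigma P_j,\qquad 1\le j\le J.$$

Two covariances are indistinguishable exactly when their difference lies in

$$\mathcal N=\{X=X^T:\ P_j^TXP_j=0\text{ for all }j\}.$$

We write $\|X\|$, $\|X\|_F$, and $\|X\|_*$ for the operator, Frobenius, and nuclear norms. The sum of the $r$ largest singular values is $\|X\|_{(r)}$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$ with $J$ fixed. We set $R_N=N/\log^4N$.

### B. Eccentricity and Worst-Case Error

Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and first eigenvector $w_1$. Following [1], put

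$$\delta_1=\lambda_1-\lambda_N,\qquad \delta=\sum_{n\ge2}(\lambda_n-\lambda_N).$$

Let $\mathcal C(\varepsilon)$ be the set of positive-definite $\Sigma$ with $\delta_1>0$ and $\delta\le\varepsilon\delta_1$. The best guarantee available from the given subspaces is

$$\mathcal E(\varepsilon)=\inf_{\text{decoders }\widehat w}\ \sup_{\Sigma\in\mathcal C(\varepsilon)}\sin\angle(\widehat w,w_1).$$

The supremum is taken after the subspaces are drawn, so the worst covariance may depend on them.

## III. Limits of a Fixed Sensor

### A. First Eigenvector

For $J\ge5$, define

$$b_\pm=\frac{1\pm\sqrt{1-4/J}}2,\qquad \rho=\frac{b_+}{b_-},\qquad \kappa(x)=\frac{x-b_-}{b_+-x},$$

and

$$\boxed{\ \beta=1+\frac{\log\kappa(\alpha)}{\log\rho}.\ }\tag{1}$$

Since $b_++b_-=1$ and $b_+b_-=1/J$, we have

$$\kappa(2/J)=\rho^{-1},\qquad \kappa(1/\sqrt J)=\rho^{-1/2},\qquad \kappa(1-x)=1/\kappa(x).$$

Our standing assumption is

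$$J\ge5\text{ is fixed},\qquad K/N\to\alpha,\qquad 2/J<\alpha<1/\sqrt J.\tag{2}$$

On this range, $\beta$ increases from $0$ to $1/2$. At the upper endpoint, the sensor records asymptotically as many numbers as $\Sigma$ has degrees of freedom.

*Theorem 1:* Assume (2) and fix $\eta>0$. W.h.p., for all $0<\varepsilon\le1/5$,

$$\varepsilon N^{-\beta-\eta}\le\mathcal E(\varepsilon)\le\varepsilon N^{-\beta+\eta}.$$

If instead $0<\alpha\le2/J$, the lower bound holds with $\beta$ replaced by $0$.

*Proof:* See Appendix VI. ■

The lower bound uses two covariances with equal projections. For independent zero-mean Gaussian vectors assigned to the parts in advance, the transmitted data have the same distribution under both. Collecting more data therefore does not remove the ambiguity.

### B. Null Space

Theorem 1 follows from two matching statements about $\mathcal N$. The first supplies a matrix that the sensor cannot see and that has an unusually large eigenvalue.

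*Theorem 2:* Assume (2) and fix $\eta>0$. W.h.p., there is a nonzero $X\in\mathcal N$ with

$$\|X\|\ge N^{-\beta-\eta}\|X\|_*.$$

*Proof:* See Appendix IV. ■

The second shows that the exponent of this construction is best possible.

*Theorem 3:* Assume (2) and fix $0<\beta'<\beta$. There is a constant $C$ such that w.h.p., for all $X\in\mathcal N$ and $1\le r\le N$,

$$\|X\|_{(r)}\le C(r/R_N)^{\beta'}\|X\|_*.$$

*Proof:* See Appendix V. ■

### C. Origin of the Exponent

The following picture guides the proofs. Start with a rank-one matrix and cancel its $J$ projections by subtracting a matrix of somewhat larger rank. This creates new projected terms, which are cancelled in turn. With a suitable sequence of tight fusion frames, the $k$th correction has rank of order $\rho^k$ and operator norm about $\kappa(\alpha)^k$. The process stops when the rank approaches $N$. At that point, the accumulated nuclear norm is about $(\rho\kappa(\alpha))^k=N^\beta$.

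The same construction, applied to the orthogonal complements of the subspaces, gives a dual certificate. The two bounds meet because $\kappa(1-\alpha)=1/\kappa(\alpha)$.

## IV. A Decoder That Attains the Exponent

We use nuclear-norm minimization [5], leaving an isotropic component unpenalized. Let $(\widehat Z,\widehat t)$ solve the semidefinite program

$$\min_{Z=Z^T,\ t\in\mathbb R}\|Z\|_*\quad\text{subject to}\quad P_j^T(Z+tI)P_j=\widetilde\Sigma_j\ \text{ for all }j.\tag{3}$$

The decoder returns $\widehat\Sigma=\widehat Z+\widehat tI$ and its eigenvectors. It needs no knowledge of the spectrum.

*Theorem 4:* Assume (2) and fix $\eta>0$. W.h.p., for every positive-semidefinite $\Sigma$ and every $0\le L\le N/\log^5N$,

$$\|\widehat\Sigma-\Sigma\|_F\le N^{-\beta+\eta}\sum_{n>L}(\lambda_n-\lambda_N).\tag{4}$$

W.h.p., no decoder satisfies (4) for all such $\Sigma$ with $N^{-\beta-\eta}$ in place of $N^{-\beta+\eta}$, even for $L=0$ and with the operator norm on the left.

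*Proof:* See Appendix VI. ■

## V. Connections to Other Work

Azizyan, Krishnamurthy, and Singh [6] give minimax bounds for covariance estimation when every vector receives a fresh projection. They also show the limitation of a single fixed projection. Optimization-based decoders for partitioned data appear in [7]. We know of no earlier determination of the worst-case error for a few fixed random subspaces.

The closest uniform guarantees concern $m$ independent Gaussian or rank-one measurements [2]–[4]. They bound the Frobenius error by $O(\sqrt{N/m})$ times the nuclear norm of the spectral tail. Gelfand-width estimates [8] show that this order is optimal among linear measurements. For $m$ of order $N^2$, that theory gives a lower bound of order $N^{-1/2}$. Theorem 4 raises it to $N^{-\beta-o(1)}$ for the CPPCA encoder and shows that the new exponent is exact.

The closest idea is due to Guruswami, Manohar, and Mosheiff [9]. They find compressible vectors in the kernel of a sparse random matrix by building an approximate null vector on a tree and then correcting it. Our proof of Theorem 2 follows this plan. Here the measurements are dense, and fusion frames replace the tree.

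The frames come from alternating Naimark and orthogonal complements [10], [11], a Euclidean form of the reflection functors of [12]. Algebraic expansion properties of generic quiver representations are studied in [13]. The threshold $JK=2N$ parallels the complement property in phase retrieval [14]. Indeed, for even $J$ and $JK<2N$, choose $x$ orthogonal to half the subspaces and $y$ orthogonal to the rest. Then $xy^T+yx^T\in\mathcal N$.

Lemma 2 is a nuclear-norm analogue of Gordon's inequality [15], which we derive from the intrinsic-freeness theorem of [16]. Lemma 5 uses the polynomial method of [17].

## VI. Values of the Exponent

The table evaluates (1) for $J=20$, the number of subspaces used in [1]. The quantity $J\alpha^2$ is the limiting ratio of recorded numbers to degrees of freedom. These are asymptotic values, not simulations.

| $\alpha$ | 0.10 | 0.12 | 0.15 | 0.18 | 0.20 | 0.22 |
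|---|---|---|---|---|---|---|
| $J\alpha^2$ | 0.20 | 0.29 | 0.45 | 0.65 | 0.80 | 0.97 |
| $\beta$ | 0 | 0.131 | 0.271 | 0.378 | 0.437 | 0.491 |

If $s=J\alpha>2$ is held fixed in (1) and $J$ grows, then $\beta\sim\log(s-1)/\log J$.

## VII. Conclusion

Under (2), the best uniform guarantee for the first eigenvector is the eccentricity ratio multiplied by $N^{-\beta+o(1)}$. For $\alpha\le2/J$, no decoder gains any power of $N$. The lower bounds concern independent uniform subspaces and a covariance that may depend on them. We leave open whether deliberately designed subspaces can achieve a larger exponent.

## Appendix I: Preliminaries

Positive constants $C,c$ may change from line to line. They may depend on $J$, on limiting dimension ratios, and on fixed auxiliary parameters, but not on $N$, $r$, or $\ell$.

A *Gaussian family of width $K'\le N$* consists of independent $N\times K'$ matrices $G_1,\dots,G_J$ with independent centered Gaussian entries of variance $1/N$. Put $G=[G_1\ \cdots\ G_J]$. We use the standard bound [18]

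$$\Pr\{\|G\|>1+\sqrt J+t\}\le e^{-Nt^2/2}.\tag{5}$$

In particular, $\|G\|\le g_0:=2+\sqrt J$ w.h.p.

*Proposition 1:* Let $\mathbb X=A_0+\sum_ig_iA_i$, where the $A_i$ are self-adjoint $d\times d$ matrices and the $g_i$ are independent standard Gaussians. Let

$$\mathbb X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes(l_i+l_i^*),$$

where the $l_i$ are creation operators on full Fock space, so that $l_i^*l_{i'}=\delta_{ii'}1$. Let $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $\mathbb X$. With probability at least $1-1/d$, every eigenvalue of $\mathbb X$ is within

$$C\{(\sigma v)^{1/2}(\log d)^{3/4}+v(\log d)^{1/2}\}$$

of the spectrum of $\mathbb X_{\rm free}$, where $C$ is universal.

*Proof:* Take $t=\sqrt{\log d}$ in [16, Theorem 2.1], and use the inequality $\sigma_*\le v$ stated there. ■

*Lemma 1:* For $k\ge0$ and $1\le j\le J$, there are orthonormal matrices $U_{kj}\in\mathbb R^{h_k\times e_k}$ and $D_{kj}\in\mathbb R^{h_{k+1}\times e_k}$, with $h_0=e_0=1$ and $U_{0j}=1$, that have the following properties.

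(a) For $k\ge1$, the matrix $[D_{k-1,j}\ \ U_{kj}]$ is square and orthogonal.

(b) For scalars $u_k,d_k$,

$$\sum_jU_{kj}U_{kj}^T=u_kI,\qquad\sum_jD_{kj}D_{kj}^T=d_kI,\qquad\sum_jU_{kj}D_{kj}^T=0.$$

(c) We have $u_k\downarrow1/b_-$, $d_k\le1/b_+$, $u_k/d_k=h_{k+1}/h_k$, and $\rho^k\le h_k\le C\rho^k$.

*Proof:* Start with $u_0=J$. Given the $U_{kj}$, the matrix $u_k^{-1/2}[U_{k1}\ \cdots\ U_{kJ}]$ has orthonormal rows and $Je_k=u_kh_k$ columns. Complete it to an orthogonal matrix by adding $h_{k+1}=(u_k-1)h_k$ rows. Write these rows as $d_k^{-1/2}[D_{k1}\ \cdots\ D_{kJ}]$, where $d_k=u_k/(u_k-1)$.

Orthonormality of the rows gives (b), and orthonormality of the columns gives $D_{kj}^TD_{kj}=I$. Choose $U_{k+1,j}$ to satisfy (a). Then $u_{k+1}=J-d_k$.

Because $\rho+\rho^{-1}=J-2$, the map $u\mapsto J-u/(u-1)$ fixes $1+\rho=1/b_-$. To the right of that point, it is increasing with slope at most $\rho^{-2}$. Hence $u_k$ decreases geometrically to $1+\rho$, which gives (c). ■

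## Appendix II: A Nuclear-Norm Inequality

*Lemma 2:* Consider a Gaussian family with $K'/N\to\gamma\in(0,1)$. Put $a=\sqrt{K'/N}$ and fix $\nu>0$. W.h.p., for all $r\le R_N$ and all $M_j\in\mathbb R^{K'\times r}$,

$$\Big\|\sum_jG_jM_j\Big\|_*\ge\|M\|_*-(a+\nu)\sum_j\|M_j\|_*,\tag{6}$$

where $M$ is the vertical stack of the $M_j$.

*Proof:* We may assume $\nu<1/2$. Steps 1 and 2 show that w.h.p., for all $r\le R_N$ and all $M$ with $\|M\|\le1$,

$$\|GM\|_*\ge\|M\|_*-a\sum_j\|M_j\|_*-3\nu r.\tag{7}$$

Step 3 converts this additive error to a relative one.

*Step 1: Fixed coefficients.* Fix symmetric $r\times r$ matrices with $0\preceq Y_j\preceq I$ and $\nu I\preceq Q\preceq(g_0+1)I$. On tuples of $K'\times r$ matrices, define

$$\mathcal G\xi=\sum_jG_j\xi_jY_jQ^{-1/2}.$$

Let $\phi$ be the minimum of $\|\mathcal G\xi\|_F$ over tuples of orthonormal matrices, and put

$$\psi=2\operatorname{tr}\Big(\sum_jY_j^2\Big)^{1/2}-2a\sum_j\operatorname{tr}Y_j-\operatorname{tr}Q.$$

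We show that $\phi^2\ge\psi-3\nu r$ with probability at least $1/2$, for all $N$ beyond a threshold that is independent of $r$, the $Y_j$, and $Q$.

In the free model, $G_j$ becomes $\mathsf u_j+a\mathsf v_j$, where $\mathsf u_j$ collects the creation operators and $a\mathsf v_j$ collects their adjoints. The relations in Proposition 1 give $\mathsf u_i^*\mathsf u_j=\delta_{ij}I$ and $\mathsf v_j\mathsf v_j^*=I$.

Set $\Lambda=(\sum_jY_j^2+\nu^2I)^{1/2}$. For a tuple $\xi$ with entries in Fock space, put $y=\sum_j\mathsf u_j\xi_jY_j\Lambda^{-1}$. In Hilbert-space norms,

$$\|\mathcal G_{\rm free}\xi\|^2\ge2\operatorname{Re}\langle\mathcal G_{\rm free}\xi,yQ^{1/2}\rangle-\|yQ^{1/2}\|^2,$$

$$2\operatorname{Re}\langle\mathsf v_j\xi_jY_j,y\rangle\ge-\|\xi_jY_j^{1/2}\|^2-\|yY_j^{1/2}\|^2.$$

Also, $\|yS\|^2=\sum_j\|\xi_jY_j\Lambda^{-1}S\|^2$ for every $r\times r$ matrix $S$. Together these give

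$$\|\mathcal G_{\rm free}\xi\|^2\ge\sum_j\langle\xi_jT_j,\xi_j\rangle,\tag{8}$$

where

$$T_j=2Y_j\Lambda^{-1}Y_j-aY_j-Y_j\Lambda^{-1}\Big(Q+a\sum_iY_i\Big)\Lambda^{-1}Y_j.$$

We have $\Lambda^{-1}(\sum_jY_j^2)\Lambda^{-1}\preceq I$, and $x^2/\sqrt{x^2+\nu^2}\ge x-\nu$ for $x\ge0$. Hence

$$\|T_j\|\le C,\qquad\sum_j\operatorname{tr}T_j\ge\psi-2\nu r.\tag{9}$$

Let $T\xi=(\xi_jT_j)_j$, and consider

$$\mathbb X(\lambda)=\begin{bmatrix}T-\lambda I&\mathcal G^T\\ \mathcal G&I\end{bmatrix},\qquad\nu\le\lambda\le\|T\|+1.$$

By (8), the Schur complement of the lower right block in the free model is at most $-\nu I$. Since $\|\mathcal G_{\rm free}\|\le C$, the free model has no spectrum in an interval $(-c,c)$.

The coefficient matrices of distinct Gaussian variables in $\mathbb X(\lambda)$ are Frobenius-orthogonal. It follows that

$$\sigma^2\le J/\nu,\qquad v^2\le2r/(\nu N)\le C/\log^4N,\qquad N\le d\le(J+1)N^2.$$

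The error in Proposition 1 thus tends to zero. Apply that proposition on a grid of values of $\lambda$ with spacing $c/4$. With probability $1-o(1)$, the matrix $\mathbb X(\lambda)$ is invertible for every $\lambda$ in the stated range.

On this event, $T-\mathcal G^T\mathcal G$ has no eigenvalue in that range, so it is at most $\nu I$. The same argument applies with $\nu/J$ as the left endpoint of the range, and gives $T-\mathcal G^T\mathcal G\preceq(\nu/J)I$. For orthonormal $\xi_j$, we have $\|\xi\|_F^2=Jr$ and $\langle\xi_jT_j,\xi_j\rangle=\operatorname{tr}T_j$. The claim now follows from (9).

*Step 2: All coefficients.* As a function of $G$, the quantity $\phi$ is $\sqrt{J/\nu}$-Lipschitz in Frobenius norm. Also, $\psi\le2\sqrt J\,r$. Gaussian concentration about the median, at a deviation $c\sqrt r$, gives

$$\Pr\{\phi^2<\psi-4\nu r\}\le e^{-cNr}.$$

When $\|G\|\le g_0$, both $\phi^2/r$ and $\psi/r$ are $C$-Lipschitz in $(Y_1,\dots,Y_J,Q)$ for the operator norm. These parameters have a net of any fixed accuracy with at most $e^{Cr^2}$ points. Moreover,

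$$\sum_{1\le r\le R_N}e^{Cr^2-cNr}\to0.$$

Thus, w.h.p., $\phi^2\ge\psi-5\nu r$ for all parameters and all $r\le R_N$.

Given $\|M\|\le1$, take polar decompositions $M_j=\xi_jY_j$ with $\xi_j$ orthonormal, and set $Q=(M^TG^TGM+\nu^2I)^{1/2}$. Then

$$2\|GM\|_*+\nu r\ge\|GMQ^{-1/2}\|_F^2+\operatorname{tr}Q\ge\psi+\operatorname{tr}Q-5\nu r.$$

This is (7).

*Step 3: Separation of scales.* Multiply $M$ on the right by an orthogonal matrix so that its columns are orthogonal, and discard zero columns. Assign a column to scale $i$ if its length lies in $(\nu^{i+1},\nu^i]$.

Let $p=\lceil1/\nu\rceil$. Some residue class of scales modulo $p$ has total column length at most $\nu\|M\|_*$. Delete those columns. The rest form consecutive groups $M^{(1)},M^{(2)},\dots$, ordered by decreasing length. Within a group, lengths differ by a factor of at most $\nu^{-p}$. Every column of a later group is shorter by a factor of at least $1/\nu$ than every column of an earlier one.

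For any matrices $A,A'$ with equally many rows,

$$\|A\|_*+\|A'\|_*-\operatorname{rank}(A)\|A'\|\le\|[A\ A']\|_*\le\|A\|_*+\|A'\|_*.$$

To see the left inequality, let $\Pi$ project onto the range of $A$. Keeping only diagonal blocks gives $\|[A\ A']\|_*\ge\|A\|_*+\|(I-\Pi)A'\|_*$.

Apply these inequalities successively, with $A=BM^{(i)}$ and $A'$ equal to $B$ times the later groups. Including the deleted columns, we obtain for every $B$

$$\Big|\|BM\|_*-\sum_i\|BM^{(i)}\|_*\Big|\le2\nu\|B\|\,\|M\|_*.\tag{10}$$

Now apply (7), with $\nu^{p+1}$ in place of $\nu$, to each normalized group. After rescaling, its error is at most $3\nu\|M^{(i)}\|_*$. Sum over the groups, and use (10) with $B=G$, with $B=I$, and with each block selector $M\mapsto M_j$. The total error is at most $C_J\nu\|M\|_*$, where $C_J$ depends only on $J$. Since $\|M\|_*\le\sum_j\|M_j\|_*$ and $\nu$ is arbitrary, (6) follows. ■

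## Appendix III: Placing the Frames in Random Subspaces

From now on, $U_{kj}$ and $D_{kj}$ also denote $U_{kj}\otimes I_r$ and $D_{kj}\otimes I_r$.

*Lemma 3:* Consider a Gaussian family with $K'/N\to\gamma\in(b_-,b_+)$, and fix $\zeta>\kappa(\gamma)$. There is a constant $C$ for which the following holds w.h.p. For all $r,\ell\ge1$ with $r\rho^\ell\le R_N/C$, and all $S_j\in\mathbb R^{K'\times r}$, there are matrices $\Theta_k\in\mathbb R^{N\times rh_k}$, $1\le k\le\ell$, such that

$$G_j^T\Theta_1D_{0j}=S_j,\qquad G_j^T(\Theta_kU_{kj}+\Theta_{k+1}D_{kj})=0\quad(1\le k<\ell),\tag{11}$$

$$\|\Theta_k\|^2\le C\zeta^k\max_j\|S_j\|^2.\tag{12}$$

*Proof:* Put $t=1/(1+\zeta)$ and $m(x)=b_-x+b_+(1-x)$. The condition $\zeta>\kappa(\gamma)$ is equivalent to $m(t)>\gamma$. Choose $\lambda>0$ with

$$1/m(t)<\lambda^2<1/\gamma.$$

Let $t_k=\min\{k\theta,t\}$, where the small constant $\theta>0$ is chosen below.

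Work in $\mathcal H=\bigoplus_{k=1}^\ell\mathbb R^{rh_k}$, whose dimension is at most $R_N$. Regard $U_{kj}$ as a map into summand $k$, and $D_{kj}$ as a map into summand $k+1$. For $0\le k<\ell$, define

$$V_{kj}=\sqrt{t_k}\,U_{kj}+\sqrt{1-t_k}\,D_{kj},\qquad F_{kj}=\frac{b_-\sqrt{t_k}\,U_{kj}+b_+\sqrt{1-t_k}\,D_{kj}}{m(t_k)}.$$

The matrix $U_{0j}$ does not occur, because $t_0=0$. Concatenate over $k$ to form $V_j$ and $F_j$. Lemma 1(a) gives $V_j^TV_j=V_j^TF_j=I$.

By Lemma 1(b), $\sum_jF_jF_j^T$ is block diagonal. On summand $k$, it is a scalar no larger than

$$\frac{u_kb_-^2t_k}{m(t_k)^2}+\frac{d_{k-1}b_+^2(1-t_{k-1})}{m(t_{k-1})^2}.$$

We have $d_{k-1}\le1/b_+$ and $|t_k-t_{k-1}|\le\theta$. Also, $\sup_k(u_k-1/b_-)t_k\to0$ as $\theta\to0$. The displayed scalar is therefore at most $1/m(t_k)+o(1)\le1/m(t)+o(1)$ as $\theta\to0$, uniformly in $k$. Fix $\theta$ so that

$$\sum_jF_jF_j^T\preceq\lambda^2I.$$

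Take arbitrary matrices $Z_j$ with $K'$ rows and as many columns as $V_j$. Put $M_j=Z_jV_j^T$, so that $Z_j=M_jF_j$ and $\|M_j\|_*=\|Z_j\|_*$. Write the stack as $M=O|M|$, where $|M|=(M^TM)^{1/2}$ and $O$ is a contraction with blocks $O_j$. By Cauchy–Schwarz,

$$\sum_j\|Z_j\|_*\le\sum_j\big\|O_j|M|^{1/2}\big\|_F\,\big\||M|^{1/2}F_j\big\|_F\le\lambda\|M\|_*.$$

Since $1/\lambda>\sqrt\gamma$, Lemma 2 with a small $\nu$ gives

$$\Big\|\sum_jG_jZ_jV_j^T\Big\|_*\ge c\sum_j\|Z_j\|_*.$$

The map on the left is the adjoint of $\Xi\mapsto(G_j^T\Xi V_j)_j$. By the duality of the operator and nuclear norms, there is a matrix $\Xi=[\Xi_1\ \cdots\ \Xi_\ell]$ with

$$G_j^T\Xi V_j=[S_j\ 0\ \cdots\ 0],\qquad\|\Xi\|\le c^{-1}\max_j\|S_j\|.$$

Set

$$\Theta_k=\Xi_k\prod_{i=1}^{k-1}\sqrt{(1-t_i)/t_i}.$$

Then (11) holds. All but a bounded number of the factors equal $\sqrt\zeta$, which proves (12). ■

For an $r\times r$ matrix $Y$, we will write

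$$\Psi_k=\Theta_k(I_{h_k}\otimes Y)\Theta_k^T.\tag{13}$$

## Appendix IV: Proof of Theorem 2

For a Gaussian family, define $\mathcal AX=(G_j^TXG_j)_j$ on all real $N\times N$ matrices, and let $\Phi=\mathcal A\mathcal A^*$. Tuples carry the Frobenius inner product. We first invert $\mathcal A$ approximately on tuples of low rank.

*Lemma 4:* Suppose $K'/N\to\gamma\in(2/J,1/\sqrt J)$, and fix $\kappa(\gamma)<\zeta<\rho^{-1/2}$. There is a constant $C$ for which the following holds w.h.p. Whenever $r,\ell\ge1$, $r\rho^\ell\le R_N/C$, and every component of $Z$ has rank at most $r$, some $X$ satisfies

$$\|X\|_F\le C\|Z\|_F,\qquad\|X\|_*\le C\sqrt r\,(\zeta\rho)^\ell\|Z\|_F,$$

$$\|\mathcal AX-Z\|_F\le C(\zeta\sqrt\rho)^\ell\|Z\|_F.$$

*Proof:* By adding solutions, we may assume that only one component $Z_i$ is nonzero. Write $Z_i=WYW^T$, where $W$ is orthonormal with $2r$ columns. Apply Lemma 3 with $2r$ in place of $r$, with $S_i=W$, and with all other $S_j=0$. Put

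$$X=\sum_{k=1}^\ell(-1)^{k-1}\Psi_k.$$

We have $\|\Psi_k\|_F\le C(\zeta\sqrt\rho)^k\|Y\|_F$ and $\|\Psi_k\|_*\le C(\zeta\rho)^k\|Y\|_*$. Since $\zeta\sqrt\rho<1<\zeta\rho$, the first two bounds follow.

For a matrix $B$, write $\{B\}=B(I\otimes Y)B^T$. Lemma 1(a) gives

$$G_j^T\Psi_kG_j=\{G_j^T\Theta_kD_{k-1,j}\}+\{G_j^T\Theta_kU_{kj}\}.$$

By (11), the second term for $k$ equals the first term for $k+1$. The alternating sum telescopes to

$$G_j^TXG_j=Z_j+(-1)^{\ell-1}\{G_j^T\Theta_\ell U_{\ell j}\}.$$

This proves the third bound. ■

To remove the residual, we need $\Phi$ to have few small eigenvalues.

*Lemma 5:* Suppose $K'/N\to\gamma\in(2/J,1/\sqrt J)$. There is $\tau>0$ such that w.h.p. $\Phi$ has at most $N\log^5N$ eigenvalues below $\tau$.

*Proof:* Deleting rows of the $G_j$ decreases $\Phi$ in the semidefinite order. Adding columns makes the old $\Phi$ a principal submatrix of the new one. Neither operation decreases the number of small eigenvalues. After a rescaling that tends to one, we may therefore assume $N=nN_0$ and $K'=nK_0$, for fixed integers with $\gamma<K_0/N_0<1/\sqrt J$.

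*Step 1: A first-order expansion.* For a polynomial $f$ of degree $q$, put

$$\Gamma_f(1/n)=N^{-2}\,\mathbb E\operatorname{tr}f(\Phi).$$

Since $\|\Phi\|\le\|G\|^4$, (5) gives a constant $B$ with $\mathbb E\|\Phi\|^k\le(B/4)^k$ for $k\le n$. For $k\ge1$,

$$\operatorname{tr}\Phi^k=\sum_{j_1,\dots,j_k}\big(\operatorname{tr}G_{j_1}G_{j_1}^T\cdots G_{j_k}G_{j_k}^T\big)^2.$$

By Wick's formula, the expectation is a sum of terms $N^{-2k}N^iK'^{\,i'}$ with integers $i,i'\ge0$. Thus $\Gamma_f(1/n)$ is a Laurent polynomial in $n$. It is bounded as $n\to\infty$, so $\Gamma_f$ is a polynomial of degree at most $\Delta=2q+2$. The limiting moments are those of a positive measure $\mu$ on $[0,B]$ of mass at most one, and $\Gamma_f(0)=\int f\,d\mu$.

Suppose $|f|\le1$ on $[0,B]$. Chebyshev's extremal bound gives $|f(x)|\le(4x/B)^q$ for $x\ge B$. Hence $|\Gamma_f(1/n)|\le2$ for $n\ge q$.

Let $n_0=4\Delta^2$, and let $A$ be the maximum of $|\Gamma_f|$ on $[0,1/n_0]$. Markov's polynomial inequality bounds $|\Gamma_f'|$ there by $2\Delta^2n_0A$. Every point of the interval is within $n_0^{-2}$ of some $1/n$ with $n\ge n_0$. Thus $A\le2+A/2$, and

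$$\Big|\Gamma_f(1/n)-\int f\,d\mu\Big|\le32\Delta^4/n\qquad(n\ge n_0).\tag{14}$$

*Step 2: A gap in the limit.* In Lemma 4, fix $\ell$ so that the residual is at most $\|Z\|_F/2$. For each fixed rank bound, w.h.p. all tuples obeying that bound satisfy

$$\tfrac12\|Z\|_F^2\le\langle Z,\mathcal AX\rangle\le C\|\mathcal A^*Z\|_F\|Z\|_F.$$

Therefore $\langle Z,\Phi Z\rangle\ge2\tau\|Z\|_F^2$, for a constant $0<\tau<B/2$ that is independent of the rank bound.

Applying $\Phi$ multiplies the largest component rank by at most $J$. For a fixed polynomial $g$, the tuples $g(\Phi)e$ consequently have bounded rank as $e$ runs through the coordinate basis. Summing the last inequality over these tuples gives, w.h.p.,

$$\operatorname{tr}\big(g(\Phi)^2(\Phi-2\tau I)\big)\ge0.$$

The moment bounds allow us to take expectations and pass to the limit. Hence $\int g(x)^2(x-2\tau)\,d\mu\ge0$ for every polynomial $g$. By Weierstrass approximation, $\mu$ is supported in $[2\tau,B]$.

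*Step 3: Counting.* For $x\in[0,B]$, let $g(x)$ be the probability that a binomial variable with $k$ trials and success probability $x/B$ is at most $3\tau k/(2B)$. This is a polynomial in $x$ of degree at most $k$. Take $k=\lceil C\log N\rceil$ and $f=g^2$.

The polynomial $f$ is nonnegative on $\mathbb R$ and at most one on $[0,B]$. By Hoeffding's inequality, $f\ge1/4$ on $[0,\tau]$ and $f\le1/N$ on $[2\tau,B]$. By (14), the expected number of eigenvalues below $\tau$ is at most

$$4N^2\Gamma_f(1/n)=O(N\log^4N).$$

Markov's probability inequality completes the proof. ■

We now prove Theorem 2. Fix $\zeta\in(\kappa(\alpha),\rho^{-1/2})$ with $\log(\zeta\rho)/\log\rho<\beta+\eta$. Let $p=\lceil\log^6N\rceil$, and take a Gaussian family of width $K'=K+p$. Realize $\mathcal P_j$ as the span of the first $K$ columns of $G_j$.

Let $\mathcal Z$ be the $Kp$-dimensional space of tuples

$$Z_1=\begin{bmatrix}0&y\\y^T&0\end{bmatrix},\quad y\in\mathbb R^{K\times p},\qquad Z_2=\dots=Z_J=0.$$

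Any symmetric $X$ with $\mathcal AX\in\mathcal Z$ belongs to $\mathcal N$.

Use Lemma 4 with $r=2p$ and the largest admissible $\ell$, so that $\rho^\ell=N^{1-o(1)}$. With the constant of that lemma, put

$$A_1=C\sqrt{2p}\,(\zeta\rho)^\ell,\qquad A_2=C(\zeta\sqrt\rho)^\ell.$$

For $Z$ on the unit sphere of $\mathcal Z$, let $X(Z)$ minimize

$$\frac{\|X\|_*^2+\|X\|_F^2}{A_1^2}+\frac{\|\mathcal AX-Z\|_F^2}{A_2^2}.$$

The minimum is at most $3$ by Lemma 4. The objective is strictly convex and coercive, so $X(Z)$ is unique, continuous in $Z$, and odd.

Let $\mathcal F$ be the span of the eigenvectors of $\Phi$ with eigenvalues below $\tau$. Lemma 5 gives $\dim\mathcal F<Kp$ w.h.p. By the Borsuk–Ulam theorem, there is a unit $Z\in\mathcal Z$ whose residual $E=\mathcal AX(Z)-Z$ is orthogonal to $\mathcal F$.

Set $X'=\mathcal A^*\Phi^{-1}E$, with the inverse taken on $\mathcal F^\perp$. Then $\mathcal AX'=E$ and $\|X'\|_F\le2A_2/\sqrt\tau$. Let $X$ be the symmetric part of $X(Z)-X'$. The components of $Z$ are symmetric, so $\mathcal AX=Z$ and $X\in\mathcal N$. Furthermore,

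$$\|X\|_*\le2A_1+2\sqrt{N/\tau}\,A_2\le N^{\log(\zeta\rho)/\log\rho+o(1)},$$

whereas

$$\|X\|\ge g_0^{-2}\|Z_1\|\ge g_0^{-2}(2p)^{-1/2}=N^{-o(1)}.$$

The choice of $\zeta$ proves the theorem. ■

## Appendix V: Proof of Theorem 3

Realize $\mathcal P_j$ as $\ker G_j^T$ for a Gaussian family of width $N-K$. Then $\gamma=1-\alpha\in(b_-,b_+)$. Set

$$\zeta=\rho^{1-\beta'}>\rho^{1-\beta}=\kappa(1-\alpha),$$

and work on the event that Lemma 3 holds and $\|G\|\le g_0$. If $r\rho>R_N/C$, the theorem is trivial after enlarging its constant. Otherwise, choose the largest admissible $\ell$.

Given $X\in\mathcal N$, choose an orthonormal $N\times r$ matrix $W$ and a diagonal sign matrix $Y$ with $\|X\|_{(r)}=\langle X,WYW^T\rangle$. Apply Lemma 3 with $S_j=-G_j^TW$, and put $\Theta_0=W$. By (11), for $0\le k<\ell$ the columns of

$$E_{kj}=\Theta_kU_{kj}+\Theta_{k+1}D_{kj}$$

lie in $\mathcal P_j$. Hence $X$ is orthogonal to $E_{kj}(I\otimes Y)E_{kj}^T$. In the notation (13), Lemma 1(b) gives

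$$\sum_jE_{kj}(I\otimes Y)E_{kj}^T=u_k\Psi_k+d_k\Psi_{k+1}.$$

It follows that $\langle X,\Psi_k\rangle/h_k=-\langle X,\Psi_{k+1}\rangle/h_{k+1}$. Therefore

$$\|X\|_{(r)}=\frac{|\langle X,\Psi_\ell\rangle|}{h_\ell}\le C(\zeta/\rho)^\ell\|X\|_*=C\rho^{-\beta'\ell}\|X\|_*.$$

Maximality of $\ell$ gives $\rho^\ell\ge cR_N/r$, which completes the proof. ■

## Appendix VI: Proofs of Theorems 4 and 1

*Proof of Theorem 4:* Fix $0<\beta'<\beta$ with $\beta'>\beta-\eta$. Put $Z_0=\Sigma-\lambda_NI$ and $H=\widehat Z-Z_0$. Then

$$X=\widehat\Sigma-\Sigma=H+sI\in\mathcal N,\qquad s=\widehat t-\lambda_N.$$

Since $P_1^THP_1=-sI$, we have $K|s|\le\|H\|_*$, and hence $\|X\|_*\le C\|H\|_*$. For $L\le N/\log^5N$ and large $N$, Theorem 3 gives

$$\|H\|_{(L)}\le\|X\|_{(L)}+L|s|\le\tfrac14\|H\|_*.$$

Let $T_L=\sum_{n>L}(\lambda_n-\lambda_N)$, and write $\sigma_n$ for the $n$th largest singular value. Optimality in (3) and Mirsky's inequality [19] give

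$$\|Z_0\|_*\ge\|Z_0+H\|_*\ge\sum_n|\sigma_n(Z_0)-\sigma_n(H)|\ge\|Z_0\|_*-2T_L+\|H\|_*-2\|H\|_{(L)}.$$

Thus $\|H\|_*\le4T_L$. Theorem 3 now gives $\sigma_r(X)\le CR_N^{-\beta'}r^{\beta'-1}T_L$. The series $\sum_rr^{2\beta'-2}$ converges because $\beta'<1/2$, and (4) follows.

For the converse, take $X$ from Theorem 2 with $\eta/2$ in place of $\eta$. Its positive and negative parts $X_+$ and $X_-$ have identical projections, and each has trace at most $\|X\|_*$. Any decoder has operator-norm error at least $\|X\|/2$ on one of them. ■

*Proof of Theorem 1:* For $\Sigma\in\mathcal C(\varepsilon)$, we have $\lambda_1-\lambda_2\ge\delta_1-\delta\ge4\delta_1/5$. The Davis–Kahan bound in the form of [20] states that a first eigenvector $\widehat w$ of $\widehat\Sigma$ satisfies

$$\sin\angle(\widehat w,w_1)\le\frac{2\|\widehat\Sigma-\Sigma\|}{\lambda_1-\lambda_2}.$$

Theorem 4 with $L=1$ and $\eta/2$ gives the upper bound.

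For the lower bound, take $X$ from Theorem 2 with $\eta/2$, scaled so that $\|X\|_*=1$. Its quadratic form vanishes on $\mathcal P_1$, so its extreme eigenvalues are $\mu_+\ge0$ and $-\mu_-\le0$. Let $x_+,x_-$ be corresponding orthonormal eigenvectors, and define

$$w=\frac{x_++x_-}{\sqrt2},\qquad\Sigma_\pm=I+ww^T+\varepsilon X_\pm.$$

These covariances have identical projections.

Each has $\lambda_1\ge2$ and trace at most $N+1+\varepsilon$, so $\sum_{n\ge2}(\lambda_n-1)\le\varepsilon$. With $z=\lambda_N-1\in[0,\varepsilon]$, we obtain

$$\delta\le\varepsilon-(N-1)z\le\varepsilon(1-z)\le\varepsilon\delta_1.$$

Thus both covariances belong to $\mathcal C(\varepsilon)$.

The plane spanned by $x_+$ and $x_-$ is invariant under $\Sigma_\pm$, and the eigenvalues on its complement are at most $1+\varepsilon<2$. Diagonalizing in this plane shows that the first eigenvector of $\Sigma_\pm$ is $w$ rotated toward $x_\pm$ through the angle $\frac12\arctan(\varepsilon\mu_\pm)$. The two eigenvectors are therefore at least $\frac12\arctan(\varepsilon\|X\|)$ apart. A decoder returns the same answer for both, so for large $N$,

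$$\mathcal E(\varepsilon)\ge\sin\big(\tfrac14\arctan(\varepsilon\|X\|)\big)\ge\varepsilon\|X\|/5\ge\varepsilon N^{-\beta-\eta}.$$

Finally, suppose $0<\alpha\le2/J$. Enlarge the subspaces independently and uniformly to a limiting dimension ratio $\alpha'>2/J$. This can only shrink $\mathcal N$. The exponent in (1) tends to zero as $\alpha'\downarrow2/J$, so the same construction proves the last assertion. ■
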